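# Turing Reductions and the Limits of Linear Algebra in PAC Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Warmuth asked for a theory of non-reducibility between representation classes that applies to Turing reductions. We give a characterization of such non-reducibility. We then prove that decision trees, DNF, Boolean formulas and DFAs do not reduce to any class that can be learned by statistical queries combined with linear algebra. The linear algebra may use any field and arbitrary features of an example, and it may tolerate errors. The lower bounds are unconditional. The main tool is an inequality for submodular functions, which also measures how much power linear algebra keeps under classification noise.

## 1 Introduction

New learning algorithms are usually built from old ones. Pitt and Warmuth [21] formalized the simplest way of doing so, in which the examples are transformed once and passed to a known algorithm. Warmuth [24] showed that such reductions can be ruled out combinatorially, even if the transformation is not computable. Several of his conjectured non-reductions now follow from results in communication complexity [5,6,7]. He also asked for a corresponding theory of Turing reductions. These may filter and relabel the examples and call the known algorithm many times, as boosting does.

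For algorithms that only estimate averages, the theory exists. It is the statistical query model of Kearns [16], in which decision trees and DNF require $n^{\Omega(\log n)}$ queries [3]. However, the hard concepts in that bound are parities, and Gaussian elimination learns parities. The bound therefore leaves open whether the right features, with statistics and elimination used in turn, would learn decision trees. Such a combination does help for juntas [18]. Linearization [2], lattice reduction [23] and algebraic decoding [22] offer further tools that are not statistical. Applebaum and Lovett [1] proved degree lower bounds against algebraic attacks in the original variables, and Feldman and Ghazi [11] studied queries that see a few examples at once. We know of no earlier lower bound that allows adaptive linear algebra of polynomial dimension on arbitrary features.

We define Turing reductions in Sections 2 and 3 and characterize non-reducibility in Section 4. In Section 5 we add two algebraic queries to the statistical ones. A *closure query* finds the equations satisfied by all examples. A *rank query* finds a subspace that holds more than its share of them. After showing how to answer these queries without revealing the target (Sections 6 and 7), we prove the main result (Section 8). With all three kinds of query, decision trees and DNF need cost $n^{\Omega(\sqrt{\log n})}$, and formulas and DFAs need cost $2^{\Omega(\sqrt n)}$. Without rank queries the first bound improves to $n^{\Omega(\log n)}$. Along the way we show that parities with noise rate $\eta$ need cost $2^{\Omega(\eta n)}$, which is optimal in this model up to a factor $\log(1/\eta)$ in the exponent. Section 9 lists open problems.

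## 2 Learning from queries

We use the notation of [24]. A representation class $R$ assigns to each representation a concept, which is a set of words over an alphabet $\Sigma$. The representations of length at most $s$ form $R^{[s]}$, and the words of length at most $n$ form $\Sigma^{[n]}$. We write $R_1\sqsubseteq R_2$ if there are polynomially length preserving maps of words and of representations that preserve all labels. The maps need not be computable.

**Conventions:** Concepts are identified with $\pm1$-valued functions. Fix $s$, $n$ and a finite set $X\subseteq\Sigma^{[n]}$. The set of examples is $Z=X\times\{-1,1\}$. A distribution $P$ on $Z$ is *realizable* if some concept of $R^{[s]}$ is consistent with its support. We write $P\varphi$ for the expectation of $\varphi$ under $P$. A *transformation* $\tau$ is any randomized map from $Z$ to a finite set $U$, and $\tau P$ is the image of $P$. For a function $x$ on $U$ we put $x(A)=\sum_{e\in A}x(e)$.

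**Definition 2.1** *A* learner of cost $T$ *is a randomized strategy that adaptively asks at most $T$ queries about an unknown $P$ and then outputs a hypothesis. Its computation is unrestricted. It has* accuracy $\epsilon$ *if, for every realizable $P$ and every rule for choosing valid answers, the hypothesis has error at most $\epsilon$ with probability at least $2/3$.*

**Definition 2.2** *A* statistical query *is a function $\varphi:Z\to[0,1]$. The valid answers are the numbers within $1/T$ of $P\varphi$.*

The integer $T$ will also bound the size and precision of all other queries, so increasing $T$ only helps the learner. *Polynomial cost* means cost polynomial in $s$, $n$ and $1/\epsilon$, for every $X$.

## 3 Turing reductions

A reduction with unlimited computing power must not be handed a sample, since it could find a consistent concept by exhaustive search. We let it take averages and forward transformed examples to an algorithm for the second class.

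**Definition 3.1** *A* call to $R_2$ *is a transformation $\tau$ that either discards an example or turns it into an example over $\Sigma_2^{[T]}$. Let $\mathrm{err}_\tau(h,P)$ be the probability that an example from $P$ is kept and that $h$ mislabels its image. The call is* legal for $P$ *if this error is zero for some concept of $R_2^{[T]}$. The valid answers to a legal call are the functions $h$ with $\mathrm{err}_\tau(h,P)\le1/T$. For any other call every $h$ is valid.*

**Definition 3.2** *$R_1$* Turing reduces *to $R_2$ (denoted by $R_1\preceq R_2$) if $R_1$ has a learner of polynomial cost that uses statistical queries and calls to $R_2$.*

If the strategy and its queries are computable in polynomial time, then the reduction preserves polynomial predictability. Statistical queries are answered by sampling, and calls by running the algorithm for $R_2$.

### 3.1 Example reductions

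A single call shows that $R_1\sqsubseteq R_2$ implies $R_1\preceq R_2$. Flipping labels gives $R_{DNF}\preceq R_{CNF}$.

The concepts of $R_{SINGLE}$ omit one point of the cube. This class is not $\sqsubseteq$-reducible to boxes [24, Theorem 8.13]. It does Turing reduce to boxes, because statistical queries recover the omitted point whenever its probability is noticeable. Thus the arguments of [24] do not carry over directly.

## 4 A characterization of non-reducibility

Call a distribution $Q$ on $Z$ *blank* if its label is a fair coin independent of the word. Adaptivity can be removed from the question of reducibility: it suffices to ask whether one query can tell realizable distributions from a blank one.

**Definition 4.1** *A* test of size $T$ *is a statistical query or a call. The query $\varphi$* separates *$P$ from $Q$ if $|P\varphi-Q\varphi|>1/T$. The call $\tau$* separates *them if it is legal for $P$ and $\mathrm{err}_\tau(h,Q)>1/T$ for every function $h$.*

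**Theorem 4.2** *Let $R_1$ have concept alphabet $\{0,1\}$. Then $R_1\not\preceq R_2$ iff for every polynomial $p$ there are $s$, $n$, a blank $Q$, and a random realizable $P$ taking finitely many values, such that each test of size $p(s,n)$ separates $P$ from $Q$ with probability less than $1/p(s,n)$.*

The proof extends the multiplicative weights argument that Feldman [10] used for statistical queries alone.

**Proof:** Suppose a reduction has cost $T_0$ at accuracy $1/4$, and let $T=5T_0$. Given a blank $Q$, run the reduction, answering $\varphi$ by $Q\varphi$ and answering $\tau$ by an $h$ that minimizes $\mathrm{err}_\tau(h,Q)$. List its queries, the error function of each such $h$, and the error function of the output. These are at most $2T_0+1$ tests.

If none of them separates $P$ from $Q$ at size $T$, then all answers were valid for $P$ and the output has error above $1/4$. For each realizable $P$ this has probability at most $1/3$ over the coins. Hence, for any random $P$, some test separates with probability at least $2/(6T_0+3)\ge1/T$.

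Conversely, suppose that for a polynomial $T=p(s,n)$ some test always separates with probability at least $1/T$. Choose a finite set of realizable distributions such that every realizable distribution is within total variation distance $1/(2T)$ of a member with the same support. Apply the minimax theorem to this set. For each blank $Q$ we obtain a random test that separates every realizable distribution from $Q$ with probability at least $1/T$, where the statistical gap is relaxed to $1/(2T)$.

Let $\gamma=\epsilon/(12T)$ be the precision of all queries. The reduction keeps a distribution $V$ on $Z$, initially uniform. Call $\varphi$ a *witness* if $|P\varphi-V\varphi|\ge3\gamma$. A query to a witness returns a value at least $2\gamma$ away from $V\varphi$. Whenever any query does so, we know a sign for which $\pm(P\varphi-V\varphi)\ge\gamma$. We then multiply $V$ by $e^{\pm\gamma\varphi}$ and normalize. By Hoeffding's lemma this lowers the relative entropy of $P$ to $V$ by at least $\gamma^2/2$. So there are $O(n/\gamma^2)$ updates.

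In each round, let $h_V$ predict the more likely label under $V$. Halt if its estimated error is at most $\epsilon-\gamma$. Otherwise put
$$\kappa(w,y)=\frac{\min_{y'}V(w,y')}{V(w,y)},\qquad a=V\kappa,\qquad b=P\kappa .$$
Note that $a$ is twice the error of $h_V$ under $V$. Unless $\kappa$ or the error function of $h_V$ is a witness, we have $a\ge\epsilon$ and $|a-b|<3\gamma$. The reweighted distribution $\kappa\cdot V/a$ is blank, and $\kappa\cdot P/b$ is realizable. Draw a random test for the former.

If a query $\varphi$ separates the two, then $\kappa\varphi$ is a witness, since its gap is at least $a/(2T)-3\gamma\ge3\gamma$. If a call $\tau$ separates them, keep each example with probability $\kappa$ and then apply $\tau$. This call is legal. Its answer has error at most $\gamma$ under $P$ and more than $a/T\ge12\gamma$ under $V$, so its error function is a witness. With $O(T\log(n/\gamma))$ draws per round, all rounds succeed with probability at least $2/3$. □

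## 5 Algebraic queries

To treat many classes $R_2$ at once, we give the learner the algebraic tools directly. The first lists the constraints that the examples satisfy. Constraints have four levels of violation, so that approximate equations are included.

**Definition 5.1** *A* constraint *is a function $h:U\to\{0,1,2,3\}$. A* star of size $d$ *consists of constraints $h_1,\dots,h_d$, elements $e_1,\dots,e_d$ and a level $t\in\{0,1\}$ such that $h_i(e_i)\ge t+2$ for all $i$ and $h_j(e_i)\le t$ for $j\ne i$. The* star number *of a family is the size of its largest star.*

An ordinary concept is the constraint with value 0 inside and 3 outside. For concepts, a star is the pattern of $R_{SINGLE}$, and the star number is a one-sided version of the parameter of Hanneke and Yang [13].

**Definition 5.2** *A* closure query *is a transformation $\tau$ with a family $H$ of constraints that contains the zero constraint and has star number at most $T$. A constraint $h$* fits $P$ *if $\tau P(h>0)\le\delta$. A valid answer is a subfamily $H'\subseteq H$ that contains every fitting member of $H$ and satisfies*
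$$\tau P\{e: h(e)=3\text{ for some }h\in H'\}\le 1/T.$$

The *tolerance* $\delta$ is zero unless stated otherwise. A positive tolerance makes the query more informative.

The second tool finds structure that only part of the examples share. A *rank function* is an integer-valued, monotone, submodular function $\rho$ on the subsets of $U$ with $\rho(\emptyset)=0$. For example, the elements of $U$ may be vectors or subspaces over any field, with $\rho(A)$ the dimension of the span of $A$.

**Definition 5.3** *A* rank query *is a transformation $\tau$, a rank function with $\rho(U)\le T$, and a number $0<\lambda\le T$. Let*
$$F(P)=\max_{A\subseteq U}\ \big(\lambda\,\tau P(A)-\rho(A)\big).$$
*A valid answer is a set $A$ that attains this maximum to within $1/T$.*

**Definition 5.4** *An* algebraic learner *uses statistical, closure and rank queries. A class is* algebraically learnable *if it has such a learner of polynomial cost.*

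**Lemma 5.5** *If $R_1\preceq R_2$ and $R_2$ is algebraically learnable, then so is $R_1$.*

**Proof:** To answer a call $\tau$, estimate the probability $\pi$ that an example is kept, to a sufficiently small inverse polynomial precision. If the estimate is at most $1/(2T)$, any answer is valid.

Otherwise run the learner for $R_2$ on the kept examples by composing its queries with $\tau$. Discarded examples go to a new element that adds no rank and on which all constraints and statistics vanish. Divide statistical answers, and the parameter $\lambda$, by the estimate of $\pi$. This increases the required precision by a polynomial factor. Repeat $O(\log T)$ times and select the best hypothesis by statistical queries. □

### 5.1 Example algebraic learners

A class with polynomial star number is learned by one closure query. Send positive examples to their words, and negative examples to an element that satisfies all constraints. The intersection of the listed concepts lies inside the target and has error at most $1/T$. This is the closure algorithm of [15]. It applies to monomials, $k$-CNF, boxes, affine subspaces over any field, and subgroups of a group of exponential order. Since $\tau$ is arbitrary, closure queries also perform the linearization steps of [2,18].

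Lattice reduction is used to find approximate modular relations, as in [23]. Let $U=\mathbb Z_q^m$ and $d=\lceil m\log_2q\rceil$, and let $B$ be a noise bound. For $a\in\mathbb Z_q^m$, let $h_a(e)$ count how many of $B$, $dB$, $d^2B$ are exceeded by the distance of $\langle a,e\rangle$ from zero. Any $d+1$ elements have two equal subset sums, so one of them is a signed sum of at most $d$ others. The star number is therefore at most $d$. One closure query lists every relation with noise at most $B$, and every listed relation has noise at most $d^2B$ on almost all examples.

Rank queries perform robust subspace recovery [14] over any field. They also decode, as in the following version of the method of [22]. Consider a parity of $n$ uniform bits with noise rate $1/n\le\eta\le1/4$. Map an example in $\mathbb F_2^{n+1}$ to the values of all $m$ multilinear monomials of degree at most $k=\lceil4\eta(n+1)\rceil$, and take $\lambda=m$.

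The correctly labeled examples span a subspace of codimension $\binom n{\le k-1}\ge km/(2n+2)\ge2\eta m$. Hence $F(P)\ge\eta m$. For the uniform distribution $Q$, averaging over the translates of a basis gives $\rho(A)\ge mQ(A)$ for all $A$. So for $T\ge 2/\eta$ the answer satisfies $P(A)-Q(A)\ge\eta/2$. By Parseval's identity this leaves at most $4/\eta^2$ candidate parities, which can be tested one by one. The total cost is $2^{O(\eta\log(1/\eta)n)}$.

## 6 Answers that ignore the target

As in Section 4, we prove lower bounds by answering every query from a blank distribution. For closure queries we need an averaged form of the fooling set argument.

**Lemma 6.1** *Let $H$ have star number at most $T$, and let $(h,e)$ and $(h',e')$ be independent, identically distributed pairs in $H\times U$. For $t\in\{0,1\}$,*
$$\Pr[h(e)\ge t+2]^2\le 2T\,\Pr[h'(e)>t].$$

**Proof:** Form a graph on the pairs with $h(e)\ge t+2$. Join two pairs if $h(e')\le t$ and $h'(e)\le t$. Cliques are stars, so they have size at most $T$. By the Motzkin–Straus theorem [19], two independent, identically distributed vertices of such a graph are equal or non-adjacent with probability at least $1/T$. In either case $h'(e)>t$ or $h(e')>t$. □

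**Lemma 6.2** *Fix a distribution $Q$. For each algebraic query there are an answer and a function $\varphi:Z\to[0,1]$, both independent of $P$, such that the answer is valid whenever the following hold.*

(a) *$|P\varphi-Q\varphi|\le1/(2T^2)$.*

(b) *For a closure query, every $h\in H$ that fits $P$ has $\tau Q(h\ge2)\le1/(8T^3)$.*

(c) *For a rank query, $F(P)\le F(Q)+1/(2T)$.*

**Proof:** Answer a statistical query $\varphi$ by $Q\varphi$. Answer a rank query by a maximizer $A$ for $Q$, and let $\varphi(z)=\Pr[\tau(z)\in A]$. By (a) and (c), the value of $A$ under $P$ is at least $F(Q)-1/(2T)\ge F(P)-1/T$.

Answer a closure query by $H'=\{h\in H:\tau Q(h\ge2)\le1/(8T^3)\}$. By (b) it contains all fitting constraints. Let $S$ be the set on which some member of $H'$ equals 3, and let $\varphi(z)=\Pr[\tau(z)\in S]$. Draw $e$ from $\tau Q$ and choose $h\in H'$ with $h(e)=3$ if possible, and $h=0$ otherwise. Lemma 6.1 with $t=1$ gives $\tau Q(S)\le1/(2T)$. By (a), $\tau P(S)\le1/T$. □

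Taking $Q=P$ shows that valid answers exist whenever $\delta\le1/(8T^3)$.

## 7 Rank queries under noise

Condition (c) is the hardest, because the maximum in $F$ may range over exponentially many subspaces. The next lemma replaces the rank function by a small partition. On average, a set that takes a fraction $a$ of a cell must pay in rank for the larger fraction $a^\eta$ of it.

**Lemma 7.1** *Let $T\ge2$ and $0<\eta\le1/2$. Let $\rho$ be a rank function with $\rho(U)\le T$, and let $x\ge0$ satisfy $x(S)\le\rho(S)$ for all $S\subseteq U$. Let $A$ be a random subset of $U$. Then there is a fixed family $\mathcal B$ of at most $T^{3+1/\eta}-1$ disjoint sets of positive weight, covering all but $Te^{-T}$ of the weight $x$, such that*
$$\mathbb E\sum_{B\in\mathcal B}x(B)\left(\frac{x(A\cap B)}{x(B)}\right)^{\eta}\le\mathbb E\,\rho(A).$$

The first half of the proof is a chain decomposition, in the spirit of the principal partition [12] and of the chains used for contention resolution [9].

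**Proof:** Call a set *closed* if adding any element raises its rank. The closure of $W$ is the largest superset of the same rank. Define
$$I(W)=\mathbb E\,[\rho(W)+\rho(A)-\rho(W\cup A)].$$
By submodularity, $I$ is monotone and is unchanged by taking closures.

Let $W_0$ be the closure of $\emptyset$. Given a closed $W_{i-1}\ne U$, let
$$v_i=\max_{W\supsetneq W_{i-1}}\frac{I(W)-I(W_{i-1})}{\rho(W)-\rho(W_{i-1})},$$
and let $W_i$ be a closed maximizer. The chain reaches $U$ in at most $T$ steps. Since $W_{i+1}$ was a candidate at step $i$, we have $v_1\ge v_2\ge\dots\ge0$. Summation by parts and $x(W_i)\le\rho(W_i)$ give
$$\sum_iv_i\,x(W_i\setminus W_{i-1})\le\sum_iv_i\big(\rho(W_i)-\rho(W_{i-1})\big)=I(U)=\mathbb E\rho(A).\tag{1}$$

Fix $i$ and write $W=W_{i-1}$. For $B\subseteq W_i\setminus W$, let $\rho_i(B)=\rho(B\cup W)-\rho(W)$. Since $W$ is closed, $1\le\rho_i(B)\le T$ for nonempty $B$. Submodularity for the sets $B\cup W$ and $A\cup W$ gives
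$$\mathbb E\,\rho_i(A\cap B)\le I(B\cup W)-I(W)\le v_i\,\rho_i(B).\tag{2}$$

We now cut the layer $W_i\setminus W$ into cells. Let $S$ be the part that remains, and stop if $x(S)=0$. Otherwise remove a nonempty $B\subseteq S$ that maximizes $x(B)^\eta/\rho_i(B)$. Comparing $B$ with its subset $A\cap B$ shows that
$$\rho_i(A\cap B)\ge\rho_i(B)\left(\frac{x(A\cap B)}{x(B)}\right)^\eta .$$
This also holds if $A\cap B$ is empty. By (2), the last factor has expectation at most $v_i$. Multiply by $x(B)$, sum over all cells of all layers, and apply (1). This proves the inequality.

Comparing $B$ with $S$ shows that $x(B)\ge T^{-1/\eta}x(S)$. We stop after $\lceil T^{1+1/\eta}\rceil$ cells per layer, when at most a fraction $e^{-T}$ of its weight remains. There are at most $T$ layers and $x(U)\le T$, which gives both remaining claims. □

It follows that as long as $P$ stays within a fixed ratio of $Q$, a rank query notices only what a bounded number of statistics notice. Write $a_+=\max(a,0)$.

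**Theorem 7.2** *Fix a rank query with $T\ge2$, a distribution $Q$, and $0<\eta\le1/2$. Let $P$ be a random distribution with $|P(z)-Q(z)|\le(1-2\eta)Q(z)$ for all $z$. Then there are at most $T^{3+1/\eta}$ fixed functions $\varphi_i\ge0$ on $Z$, with $\sum_i\varphi_i\le1$, such that*
$$\mathbb E\,(F(P)-F(Q))_+\le2Te^{-T}+T\,\mathbb E\sum_i|P\varphi_i-Q\varphi_i|.$$

**Proof:** Let $\theta=1-2\eta$ and $\nu=\lambda\,\tau Q$. Write $\lambda\,\tau P=(1+g)\nu$, where $g$ is random and $|g|\le\theta$. Edmonds' theorem [8] states that
$$\max\{x(U):0\le x\le\nu,\ x(S)\le\rho(S)\text{ for all }S\}=\min_A\big(\rho(A)+\nu(U\setminus A)\big).$$
Take a maximizer $x$ and put $u=\nu-x$. Then $u\ge0$ and $u(U)=F(Q)$.

Let $A$ attain $F(P)$ if $F(P)>F(Q)$, and let $A=\emptyset$ otherwise. Since $(1+g)u\ge0$, in both cases
$$(F(P)-F(Q))_+\le|(gu)(U)|+((1+g)x)(A)-\rho(A).\tag{3}$$

Apply Lemma 7.1 to $x$ and $A$. For a cell $B$, let $a=x(A\cap B)/x(B)$. We can bound $(gx)(A\cap B)$ either directly or as $(gx)(B)-(gx)(B\setminus A)$. Hence
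$$((1+g)x)(A\cap B)\le x(B)\big(a+\theta\min(a,1-a)\big)+|(gx)(B)|.$$
The function $a+\theta\min(a,1-a)$ interpolates linearly between $(0,0)$, $(1/2,1-\eta)$ and $(1,1)$. It is at most the concave function $a^\eta$, because $2^{-\eta}\ge1-\eta$. The uncovered elements contribute at most $2Te^{-T}$ to $((1+g)x)(A)$. Taking expectations in (3) and using the lemma,
$$\mathbb E\,(F(P)-F(Q))_+\le2Te^{-T}+\mathbb E\Big[|(gu)(U)|+\sum_B|(gx)(B)|\Big].$$

Finally, summing only over elements with $\nu(e)>0$, set
$$\varphi_B(z)=\sum_{e\in B}\Pr[\tau(z)=e]\frac{x(e)}{\nu(e)},\qquad \varphi_0(z)=\sum_e\Pr[\tau(z)=e]\frac{u(e)}{\nu(e)}.$$
These functions sum to at most 1. They satisfy $(gx)(B)=\lambda(P\varphi_B-Q\varphi_B)$ and $(gu)(U)=\lambda(P\varphi_0-Q\varphi_0)$. □

In our applications $P(w,y)=(1+\theta y\chi(w))Q(w,y)$ for a random $\pm1$-valued function $\chi$. Let $\varphi_1,\dots,\varphi_N\ge0$ have sum at most 1. Let $\sigma_i(\chi)$ be the sign of $P\varphi_i-Q\varphi_i$, and put $p_i=\mathbb E_\chi[\sigma_i(\chi)\chi]$. For any $q\ge2$, with norms taken under $Q$,
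$$\mathbb E\sum_i|P\varphi_i-Q\varphi_i|=\theta\,Q\Big(y\sum_i\varphi_ip_i\Big)\le Q\big(\max_i|p_i|\big)\le N^{1/q}\max_i\|p_i\|_q.\tag{4}$$

This extends the lower bound of [3] to algebraic learners when the labels are noisy.

**Corollary 7.3** *Let $K$ concepts be pairwise uncorrelated under a distribution $D$. Suppose an algebraic learner of cost $T\ge100$ learns each of them to error $1/4$ under $D$, with probability $2/3$, when labels are flipped with probability $\eta\in(0,1/2]$. Then $K<T^{10+1/\eta}$. In particular, noisy parities need cost $2^{\Omega(\eta n)}$.*

**Proof:** Suppose $K\ge T^{10+1/\eta}$. Let $Q$ be blank with marginal $D$, and choose the target uniformly. Fix the learner's coins and use the answers of Lemma 6.2, so that its queries and output are fixed.

Condition (b) always holds, since $P$ and $Q$ have the same support. In (4) we have $\|p_i\|_2\le K^{-1/2}$. By Markov's inequality and Theorem 7.2, the probability that (a) or (c) fails for some query is at most
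$$4T^3e^{-T}+4\sqrt{T^{9+1/\eta}/K}<0.41 .$$
By Bessel's inequality, the output has error at most $1/4$ for at most four of the targets. So the learner succeeds with probability less than $2/3$. □

## 8 Non-reductions

Realizable distributions have no noise, so Theorem 7.2 does not apply to them directly. We will reach one from a blank distribution by a sequence of noisy steps, each of which introduces a new hidden parity.

Let $L$ be odd and $\ell\ge256$. Put
$$G=\ell^L,\qquad \xi=G^{-1/8},\qquad\text{so that }L\le2^L\le1/\xi .$$
The variables take values $\pm1$ and are divided into blocks of size $\ell$. A *parity on $j$ blocks* is a product of one variable from each of them. Our random concept is
$$c=\chi_0\cdot\mathrm{MAJ}(\chi_1,\dots,\chi_L).$$
Here $\chi_0$ is a parity on $j_0\ge0$ blocks, and each other $\chi_i$ is a sign times a parity on $j\ge1$ blocks. The $L+1$ groups of blocks are fixed and disjoint. All variables and signs are chosen uniformly and independently. Let $Q$ be uniform on all examples.

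**Lemma 8.1** *Let $\delta\le1/G$. Suppose each $P_c$ satisfies $P_c(z)\ge G^{-1/4}Q(z)$ for all $z$ consistent with $c$. Then for every closure query,*
$$\mathbb E_c\max\{\tau Q(h\ge2):h\in H\text{ fits }P_c\}\le2T\xi .$$

**Proof:** Let $h_c$ attain the maximum. Draw $\omega=(w,y)$ from $Q$. Given $\omega$, generate a pair $(c,z)$ as follows. Choose the variables of $c$ uniformly, and choose the signs so that $\chi_0(w)\chi_i(w)=y$ for $i=1,\dots,L$. Obtain $z$ from $\omega$ by giving a fresh random value to the variable of $\chi_i$ in its first block, for $i=1,\dots,L$.

Given the chosen variables and the rest of $\omega$, the $L$ overwritten values correspond bijectively to the signs. Therefore $c$ has its original distribution, and $z$ is uniform and independent of $c$. The quantity to be bounded is thus $\Pr[h_c(\tau(z))\ge2]$.

Generate $(c',z')$ independently from the same $\omega$. All $L$ votes of $c'$ are correct on $\omega$. Its $i$th vote can be wrong on $z$ only if $\chi_i$ and $\chi'_i$ have the same first variable. These events are independent and have probability $1/\ell$. So $z$ is inconsistent with $c'$ with probability at most $2^LG^{-1/2}$.

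Conditioning on $\omega$ raises the probability of any value of $c'$ by a factor of at most $2^L$. Also $c'$ and $z$ are independent given $\omega$. Hence the joint law of $(c',z)$ is at most $2^L$ times the product of its marginals. Since $h_{c'}$ fits $P_{c'}$,
$$\Pr[h_{c'}(\tau(z))>0]\le2^L\big(G^{-1/2}+G^{1/4}\delta\big)\le2\xi^3 .$$
Apply Lemma 6.1 with $t=0$ conditionally on $\omega$, and average using Jensen's inequality. This gives $\Pr[h_c(\tau(z))\ge2]^2\le4T\xi^3$. □

We can now prove the main theorem. The concepts in its second part are the XOR-MAJ predicates of [1].

**Theorem 8.2** *Let $G$ exceed a suitable absolute constant, and let $\delta\le1/G$.*

(i) *For $j_0=0$ and $j=L$, every algebraic learner with accuracy $1/4$ for these concepts has cost greater than $G^{1/50}$.*

(ii) *For $j_0=L$ and $j=1$, the same holds for learners that ask no rank queries, even if the words are uniformly distributed.*

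**Proof:** We may assume that the cost is $T=\lceil G^{1/50}\rceil$.

For (i), let $\eta=\ell^{-1/2}$ and $\theta=1-2\eta$. Define distributions
$$Q_0=Q,\qquad Q_i(w,y)=(1+\theta y\chi_i(w))\,Q_{i-1}(w,y).$$
Under $Q_L$, the votes $\chi_i(w)$ disagree with $y$ independently with probability $\eta$. So $c(w)\ne y$ has probability at most $2^L\eta^{L/2}\le\xi$.

Let $P_c$ be $Q_L$ conditioned on $c(w)=y$. It is realizable and within total variation distance $\xi$ of $Q_L$. On consistent examples $P_c\ge Q_L\ge\eta^{L/2}Q=G^{-1/4}Q$, so Lemma 8.1 applies.

Fix $\chi_1,\dots,\chi_{i-1}$ and consider the step from $Q_{i-1}$ to $Q_i$. The variables of the $i$th group are uniform under $Q_{i-1}$. Each polynomial $p$ in (4) has degree $L$ in these variables, and has at most $G$ coefficients, each of size at most $1/G$. Thus $\|p\|_2\le G^{-1/2}$.

We use hypercontractivity, as in the memory lower bounds for sparse parities [17]. It gives $\|p\|_q\le(q-1)^{L/2}\|p\|_2$ for $q\ge2$ [20, Theorem 9.21]. With $q=1/\eta$, the right side of (4) is at most $N^\eta G^{-1/4}=N^\eta\xi^2$.

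Take $N=1$, add up the $L$ steps, and pass from $Q_L$ to $P_c$. For every fixed $\varphi:Z\to[0,1]$ we get
$$\mathbb E\,|P_c\varphi-Q\varphi|\le L\xi^2+\xi\le2\xi .\tag{5}$$
For $N\le T^{3+1/\eta}$ we have $N^\eta\le T^2$. Applying Theorem 7.2 to each step, we get for every rank query
$$\mathbb E\,(F(P_c)-F(Q))_+\le L\big(2Te^{-T}+T^3\xi^2\big)+T\xi\le2LTe^{-T}+2T^3\xi .\tag{6}$$

Fix the learner's coins and consider its run on the answers of Lemma 6.2 for $Q$. The queries and output of this run do not depend on $c$. Apply Markov's inequality to (5), Lemma 8.1 and (6). Each answer is invalid for $P_c$ with probability at most $20T^4\xi+4LT^2e^{-T}$. The output has error $1/2$ under $Q$, so by (5) it has error at most $1/4$ under $P_c$ with probability at most $8\xi$.

Now use the rule that gives these answers whenever they are valid. The learner succeeds with probability at most
$$20T^5\xi+4LT^3e^{-T}+8\xi ,$$
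which tends to zero as $G$ grows. This proves (i).

For (ii), let $P_c=(1+yc(w))Q$. Lemma 8.1 applies again. With $\chi_1,\dots,\chi_L$ fixed, the $G$ choices of $\chi_0$ give orthonormal concepts. So (4) with $N=1$ and $q=2$ yields (5). The rest of the argument is unchanged, and (6) is not needed. □

The concepts in (i) depend on $L^2$ of $L^2\ell$ variables, and those in (ii) on $2L$ of $2L\ell$ variables. For $n\ge256k$, functions of $k$ out of $n$ variables therefore need cost $(n/k)^{\Omega(\sqrt k)}$. Without rank queries they need cost $(n/k)^{\Omega(k)}$, whereas one closure query for $k$-CNF learns them at cost $n^{O(k)}$.

**Corollary 8.3** *Consider representations of polynomial size on words of $n$ bits.*

(i) *Every algebraic learner for decision trees, DNF or CNF has cost $n^{\Omega(\sqrt{\log n})}$. Without rank queries the cost is $n^{\Omega(\log n)}$.*

(ii) *Every algebraic learner for Boolean formulas or DFAs has cost $2^{\Omega(\sqrt n)}$.*

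(iii) *None of $R_{DT}$, $R_{DNF}$, $R_{CNF}$, $R_{BF}$ and $R_{DFA}$ Turing reduces to an algebraically learnable class. In particular, none reduces to parities, to subspaces over any field, to any class of polynomial star number, or to any class learnable by statistical queries.*

**Proof:** A function of at most $\log_2n$ variables has a decision tree, a DNF and a CNF of polynomial size. This gives (i).

For (ii), take $\ell=256$ and $L=\Theta(\sqrt n)$ in Theorem 8.2(i). Parity and majority have polynomial size formulas. A DFA needs to store only its position, the current parity and the vote count.

Part (iii) follows from Lemma 5.5 and Section 5.1. □

## 9 Conclusion

Turing non-reducibility between representation classes has a characterization, and it can be proved without complexity assumptions. No choice of features lets the statistical and algebraic steps considered here learn decision trees at polynomial cost.

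These are bounds on queries, and they do not rule out all polynomial time algorithms. Each transformation sees one example at a time. The algorithm of [4] combines examples that agree on many coordinates, and it learns parities with constant noise faster than Corollary 7.3 allows in our model. It would be useful to have a lower bound that includes such steps.

We have not determined the exact cost of decision trees when rank queries are allowed. Also, the distribution on words in Theorem 8.2(i) depends on the target.

**Conjecture** Algebraic learners for decision trees need cost $n^{\Omega(\log n)}$, even under the uniform distribution.

Theorem 4.2 also applies when neither class is known to be predictable. The first such case to settle is the Turing version of a conjecture of [24].

**Conjecture** $R_{DNF}\not\preceq R_{DT}$.
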